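# Decentralized Riemannian Conjugate Gradient without Line Search: Local Acceleration and a Sharp Consensus Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard theory of the nonlinear conjugate gradient method rests on a line search, which a network of agents cannot easily perform. We analyze a decentralized Fletcher–Reeves method that uses prescribed step sizes, projections and gradient tracking, and never restarts. It runs on the Stiefel manifold or on any smooth closed submanifold of a Euclidean space.

Suppose that the agents start nearly in consensus, close to a minimizer where an error bound holds and the nonzero Hessian eigenvalues lie in $[\mu,L]$. Let the step size satisfy $\alpha\le c_0/L$ for a small absolute constant $c_0$, and fix $0<\nu<\mu$. We prove exact convergence at the accelerated rate $1-\sqrt{\alpha\nu}$ if the Hessian is Dini continuous and $\sum_k\sigma_2^{t_k}$ is small. Here $t_k$ is the number of consensus steps in iteration $k$, and $\sigma_2$ is the mixing rate of the network.

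Examples in the plane show that, without the Dini condition or without summability, there may be no uniform local linear rate at all. In particular, no fixed number of consensus steps suffices in general. A fixed number does suffice when the Fletcher–Reeves coefficient is slightly damped.

## 1 Introduction

When data are spread over a network with no central server, the agents must reach a common model by communicating with their neighbors. We study

$$\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n,\quad x_i\in\mathcal M. \tag{1}$$

The main example is the Stiefel manifold $\mathcal M=\operatorname{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}$, on which (1) includes principal component analysis (PCA).

Gradient methods for (1) are well developed. Chen et al. (2021) obtained an $\mathcal O(1/K)$ stationarity rate by gradient tracking, and Deng & Hu (2023) replaced retractions by projections. Later variants use EXTRA corrections (Wu et al., 2025) or momentum (Chen et al., 2026). For PCA, Ye & Zhang (2021) proved linear convergence, and Aguié et al. (2026) obtained acceleration with a momentum chosen from the spectrum.

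A conjugate gradient method promises acceleration without such tuning. Chen et al. (2024) introduced decentralized Riemannian conjugate gradient descent (DRCGD), in which every agent computes its own coefficient by the formula of Fletcher & Reeves (1964). They ran it with a constant step size and observed large gains over gradient descent. Their analysis gives no rate, and it assumes that the prescribed step satisfies the strong Wolfe conditions for every $f_i$. It concludes that each local gradient has a subsequence tending to zero. For a convergent run, this forces the limit to be stationary for every $f_i$, which heterogeneous data generally rule out.

The difficulty is already present for one agent. Sun & Zhang (2001) replace the line search by a step size formula, and Dai (2011) proves convergence with constant steps for other conjugate gradient variants. Other adaptive momentum rules use the optimal value (Goujaud et al., 2022) or an estimated convergence rate (Hu et al., 2026). The closest work is Wang & Ye (2020), who study Fletcher–Reeves with a constant step. Their nonlinear result is unaccelerated and needs $\alpha=\mathcal O(K^{-2})$ over $K$ iterations. Their bound for quadratics contains the condition number of the matrix of normalized gradients, which is not controlled.

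We ask when the method accelerates without a line search, and how much communication this takes. The contributions are the following.

1. We add gradient tracking to DRCGD and prove local acceleration for heterogeneous data and possibly non-isolated minimizers (Theorem 1). For constant steps of order $1/L$, the iteration count is $\mathcal O(\sqrt\kappa\log(\kappa/\varepsilon))$, where $\kappa=L/\mu$. Diminishing steps are also covered.
2. For constant steps, we show that summability of $\sigma_2^{t_k}$ and Dini continuity of the Hessian are sharp conditions (Theorem 2). In the two-agent counterexample the global objective is $\frac12\|x\|^2$, so good behavior on a centralized quadratic does not by itself carry over to a network.
3. We show that a slight damping of the coefficient removes both conditions. A fixed number of consensus steps and a $C^2$ objective then suffice for local acceleration.

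## 2 Preliminaries

### 2.1 Notation

We write $f=\frac1n\sum_i f_i$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. For a collection $\mathbf v=(v_1,\dots,v_n)$, let $\hat v$ be its mean and let $\operatorname{osc}(\mathbf v)=\max_{i,j}\|v_i-v_j\|$. A map is *Dini continuous* if it has a modulus of continuity $\varpi$ with $\int_0^1\varpi(s)\,ds/s<\infty$. Every Hölder continuous map qualifies.

### 2.2 Riemannian manifold

Let $\mathcal M$ be a closed $C^\infty$ embedded submanifold of a Euclidean space, possibly the whole space. Denote the nearest-point projection by $\mathcal P_{\mathcal M}$ and the tangent projection by $\mathcal P_{T_x\mathcal M}$, so that $\operatorname{grad}f(x)=\mathcal P_{T_x\mathcal M}\nabla f(x)$.

In a small ambient ball around any point of $\mathcal M$, the map $\mathcal P_{\mathcal M}$ is smooth and 2-Lipschitz, and $x\mapsto\mathcal P_{T_x\mathcal M}$ is Lipschitz. The derivative of $\mathcal P_{\mathcal M}$ at $x\in\mathcal M$ is $\mathcal P_{T_x\mathcal M}$.

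**Assumption 1.** Let $\mathcal S$ be the set of critical points of $f$ on $\mathcal M$, and let $x^*\in\mathcal S$. Near $x^*$:

(i) each $\operatorname{grad}f_i$ is $L_g$-Lipschitz, and $f$ is $C^2$;

(ii) $\operatorname{dist}(x,\mathcal S)$ is at most a constant times $\|\operatorname{grad}f(x)\|$ for $x\in\mathcal M$;

(iii) at points of $\mathcal S$, the Riemannian Hessian of $f$ has spectrum in $\{0\}\cup[\mu,L]$, where $\mu>0$.

Parts (ii) and (iii) hold near any manifold of minimizers on which the Hessian is transversally nondegenerate. Rebjock & Boumal (2023) relate such conditions to the Polyak–Łojasiewicz inequality.

## 3 Consensus problem on the manifold

**Assumption 2.** The mixing matrix $W$ is symmetric, doubly stochastic and supported on the communication graph. Its second largest singular value satisfies $\sigma_2<1$. For $n=1$ we set $\sigma_2=0$.

Iteration $k$ mixes with $W^{t_k}$. We measure the accuracy of this mixing by
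$$\varsigma_k=2\sqrt n\,\sigma_2^{t_k}.$$

**Lemma 1.** The vectors $v_i^+=\sum_jW_{ij}^{t_k}v_j$ have mean $\hat v$, and
$$\|v_i^+-\hat v\|\le\tfrac12\varsigma_k\min\{\operatorname{osc}(\mathbf v),\ \max_j\|v_j\|\}.$$

*Proof.* The left side is at most $\sigma_2^{t_k}(\sum_j\|v_j-\hat v\|^2)^{1/2}$. The sum does not decrease when $\hat v$ is replaced by $v_1$ or by $0$. ∎

Theorem 1 uses the network only through this lemma. One may therefore replace $W^{t_k}$ by Chebyshev mixing (Scaman et al., 2017), and $\sigma_2^{t_k}$ by its contraction factor.

## 4 Decentralized Riemannian conjugate gradient without line search

### 4.1 The algorithm

Algorithm 1 keeps the projections, the mixing of search directions and the local coefficients of Chen et al. (2024). It replaces each local gradient by a tracking variable $y_i$, in the manner of Qu & Li (2018) and Chen et al. (2021). The parameter $\vartheta$ is an optional damping, and $\vartheta=0$ gives the Fletcher–Reeves formula.

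> **Algorithm 1** (DRCGD with gradient tracking)
>
> **Input:** $x_{i,0}\in\mathcal M$ and $y_{i,0}$ with $\hat y_0=\frac1n\sum_i\operatorname{grad}f_i(x_{i,0})$. Set $\eta_{i,0}=-\mathcal P_{T_{x_{i,0}}\mathcal M}(y_{i,0})$.
>
> For $k=0,1,\dots$, each agent $i$ computes:
>
> 1. $x_{i,k+1}=\mathcal P_{\mathcal M}\big(\sum_jW_{ij}^{t_k}x_{j,k}+\alpha_k\eta_{i,k}\big)$
> 2. $y_{i,k+1}=\sum_jW_{ij}^{t_k}\big(y_{j,k}+\operatorname{grad}f_j(x_{j,k+1})-\operatorname{grad}f_j(x_{j,k})\big)$
> 3. $\beta_{i,k+1}=(1-\vartheta)\|y_{i,k+1}\|^2/\|y_{i,k}\|^2$
> 4. $\eta_{i,k+1}=\mathcal P_{T_{x_{i,k+1}}\mathcal M}\big(-y_{i,k+1}+\beta_{i,k+1}\sum_jW_{ij}^{t_k}\eta_{j,k}\big)$

An iteration uses one gradient per agent and no function values. Step 2 keeps $\hat y_k$ equal to the mean of the local gradients.

**Assumption 3.** The steps $\alpha_k>0$ are nonincreasing, and $(k+1)\alpha_k$ is nondecreasing. Moreover $\alpha_0L\le c_0$ and $0\le\vartheta\le c_0$, where $c_0>0$ is a sufficiently small absolute constant.

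This allows $\alpha_k=\alpha_0(k+1)^{-p}$ for every $p\in[0,1]$.

### 4.2 Convergence analysis

Fix $\nu\in(0,\mu)$ and take agent 1 as a reference. Put
$$g_k=\operatorname{grad}f(x_{1,k}),\qquad \varrho_k=\frac{1-\sqrt{\alpha_k\nu}}{\sqrt{1-\vartheta}},\qquad \Lambda_k=\max\Big\{\frac1{\alpha_k\nu},\ \frac1{\alpha_k(\mu-\nu)},\ \alpha_0L_g\Big\}.$$

**Theorem 1** (Local acceleration). Let Assumptions 1–3 hold, together with one of the following.

(a) The step is constant, $\vartheta=0$, $\nabla^2f$ is Dini continuous near $x^*$, and $\sum_k\varsigma_k\le\Lambda_0^{-9}$.

(b) We have $\vartheta=0$, $\nabla^2f$ is Hölder continuous near $x^*$, and $\sum_k\Lambda_k^9\varsigma_k\le1$.

(c) The step is constant, $0<\vartheta\le\sqrt{\alpha_0\nu}$, and $\varsigma_k\le\vartheta\Lambda_0^{-9}$ for all $k$.

Then $x^*$ has a neighborhood, not depending on $W$, with the following property. If $x_{1,0}$ lies in it, $g_0\ne0$, and
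$$\operatorname{osc}(\mathbf x_0)/\alpha_0+\operatorname{osc}(\mathbf y_0)\le\varsigma_0\|g_0\|, \tag{2}$$
then Algorithm 1 is well defined, all agents converge to one point of $\mathcal S$, and
$$\|g_k\|\le\frac{\varrho_1\cdots\varrho_k}{\sqrt{\alpha_k\nu}}\,\|g_0\|,\qquad\operatorname{osc}(\mathbf x_k)\le\alpha_k\|g_k\|. \tag{3}$$

*Proof.* See Appendices A and B. ∎

From a common starting point, (2) is met by a one-time gossip phase on the local gradients.

Take $\alpha_k=c_0/L$ and $\nu=\mu/2$. Then $\Lambda_0=\mathcal O(\kappa+L_g/L)$, and the gradient falls by a factor $\varepsilon$ in $\mathcal O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations. It suffices to use
$$t_k=\mathcal O\Big(\frac{\log(n\Lambda_0(k+1))}{1-\sigma_2}\Big)\ \text{ in (a)},\qquad t_k\equiv t=\mathcal O\Big(\frac{\log(n\Lambda_0/\vartheta)}{1-\sigma_2}\Big)\ \text{ in (c)}.$$
Chebyshev mixing turns $1-\sigma_2$ into $\sqrt{1-\sigma_2}$. A poor lower bound on $\mu$ affects only these logarithms.

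For the schedule $\alpha_k=\alpha_0/\sqrt{k+1}$ of DRCGD, part (b) gives decay $\exp(-(\frac43-o(1))\sqrt{\alpha_0\nu}\,k^{3/4})$. Gradient descent with the same steps decays as $\exp(-\Theta(\sqrt k))$ on a strongly convex quadratic.

We next show that the conditions in (a) are sharp. Call Algorithm 1 *locally linear* at $x^*$ if there are a neighborhood of $x^*$ and constants $C$ and $\varrho<1$ such that $\|g_k\|\le C\varrho^k\|g_0\|$ for every run started there with $x_{i,0}=x_0$ and $y_{i,0}=\operatorname{grad}f(x_0)\ne0$.

**Theorem 2** (Sharpness). Let $\mathcal M=\mathbb R^2$, $\vartheta=0$ and $\alpha_k=\alpha\in(0,1/8]$. In each case below there are $\frac12$-strongly convex functions $f_i$ with $\frac32$-Lipschitz gradients for which Algorithm 1 is not locally linear at the minimizer $0$ of $f$.

(a) There are two agents, $W$ has eigenvalues $1$ and $\sigma_2\in(0,\frac14]$, and $(t_k)$ is any schedule with $\sum_k\sigma_2^{t_k}=\infty$. One can take $f(x)=\frac12\|x\|^2$.

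(b) There is one agent, and $\varpi$ is any concave modulus of continuity with $\int_0^1\varpi(s)\,ds/s=\infty$. One can take $f\in C^2$ with Hessian of modulus $\varpi$.

*Proof.* See Appendix C. ∎

For example, let $t_k=t_0+\lceil p\log(k+1)/\log(1/\sigma_2)\rceil$. If $p>1$, the consensus condition of Theorem 1(a) holds for large $t_0$. If $p\le1$, Theorem 2(a) gives a counterexample for every $t_0$.

## 5 The eigenvector problem

The experiments of Chen et al. (2024) use $f_i(x)=-\frac12\operatorname{tr}(x^\top A_i^\top A_ix)$ on $\operatorname{St}(d,r)$. Let $B=\frac1n\sum_iA_i^\top A_i$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, with $\lambda_r>\lambda_{r+1}$. The minimizers form the manifold $\{x^*Q:Q^\top Q=I_r\}$.

At a minimizer $x$, let $x_\perp$ be an orthonormal complement. The Hessian vanishes along the manifold of minimizers and acts transversally by
$$x_\perp Z\mapsto x_\perp\big(Z\,x^\top Bx-x_\perp^\top Bx_\perp Z\big).$$
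Hence Assumption 1 holds with $\mu=\lambda_r-\lambda_{r+1}$ and $L=\lambda_1-\lambda_d$.

Theorem 1 thus gives a square-root dependence on the eigengap. The number of consensus steps per iteration grows like $\log\log(1/\varepsilon)$ in (a), and does not depend on $\varepsilon$ in (c). The guarantee of Aguié et al. (2026) uses order $\log(1/\varepsilon)$ steps per iteration. In return, it is not restricted to a neighborhood of the solution, and it has $\lambda_r$ in place of $L$.

## 6 Conclusion

With gradient tracking and steps at most $c_0/L$, the decentralized Fletcher–Reeves method accelerates locally with no line search. For constant steps, the undamped method needs summable consensus errors in the worst case, whereas slight damping tolerates persistent ones. Two limitations remain. We do not prove convergence from arbitrary starting points, and we have not computed $c_0$.

## A Stability of the Fletcher–Reeves recurrence

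**Theorem 3** (Stability). Let $A$ be symmetric with spectrum in $[\mu,L]$, let $0<\nu<\mu$, and let Assumption 3 hold. Let $g_0\ne0$ and
$$g_{k+1}=g_k-\alpha_kAg_k+m_k(g_k-g_{k-1})+\xi_k,\qquad\|\xi_k\|\le\epsilon_k\|g_k\|, \tag{4}$$
where $m_0=0$ and $m_k=(1-\vartheta)\dfrac{\alpha_k\|g_k\|^2}{\alpha_{k-1}\|g_{k-1}\|^2}$. Suppose that
$$\sum_k\epsilon_k/\alpha_k\le\mu-\nu\qquad\text{or}\qquad\sup_k\epsilon_k/\alpha_k\le\vartheta(\mu-\nu).$$
Then, for all $j\le k$,
$$\frac12\le\frac{\|g_{k+1}\|}{\|g_k\|}\le2,\qquad\|g_k\|\le\frac{\varrho_{j+1}\cdots\varrho_k}{\sqrt{\alpha_k\nu}}\|g_j\|. \tag{5}$$

We show that a scalar version of (4), with curvature just below $\mu$, never changes sign. This is in the spirit of the confinement of Ritz values by Paige (1980) and Greenbaum (1989). Their arguments use near-orthogonality of consecutive residuals, whereas ours are nearly parallel.

Write $c_0=h^4$. In this appendix, $C$ and $\mathcal O(\cdot)$ involve absolute constants independent of $h$, and $h$ is sufficiently small. For $P\succ0$, write $[u]_P=\langle u,P^{-1}u\rangle$.

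### A.1 A comparison sequence

Under the first hypothesis, we may assume that all $\epsilon_k>0$ by lowering $\nu$ arbitrarily little. Put $\nu_k=\mu-\sum_{j\le k}\epsilon_j/\alpha_j$. Under the second, we may assume that $\epsilon_k=\alpha_k\vartheta(\mu-\nu)>0$, and we put $\nu_k=\nu$. Define
$$z_k=\alpha_k\nu_k,\quad\pi_k=(1-\vartheta)\frac{\alpha_k}{\alpha_{k-1}},\quad r_k=\frac{\|g_{k+1}\|}{\|g_k\|},\quad q_k=\frac{g_k}{\|g_k\|},$$
$$D_k^-=\alpha_kA-z_kI,\qquad D_k^+=(2+2m_k-z_k)I-\alpha_kA.$$
Then $z_k$ is nonincreasing and $m_k=\pi_kr_{k-1}^2$. In both cases $\epsilon_kI\preceq D_k^-\preceq h^4I$, and for $k\ge1$,
$$D_k^-\succeq\pi_kD_{k-1}^-+\epsilon_kI,\qquad\epsilon_k\le z_{k-1}-z_k+h^4(1-\pi_k). \tag{6}$$

Set $\theta_0=z_0$, $s_k=1-\theta_k$ and
$$\theta_k=z_k+\frac{m_k\theta_{k-1}}{s_{k-1}},\qquad\text{equivalently}\qquad s_k+\frac{m_k}{s_{k-1}}=1+m_k-z_k. \tag{7}$$
Let $w_k^\pm=g_{k+1}\pm s_kg_k$ and $e_k^\pm=[w_k^\pm]_{D_k^\pm}/\|g_k\|^2$. By (4) and (7),
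$$w_k^\pm=p_k^\pm\pm D_k^\pm g_k,\qquad p_k^\pm:=\mp\frac{m_k}{s_{k-1}}w_{k-1}^\pm+\xi_k, \tag{8}$$
with $p_0^\pm=\xi_0$. The formula $[u]_P=\max_x(2\langle u,x\rangle-\langle x,Px\rangle)$ gives $[u+v]_{P+Q}\le[u]_P+[v]_Q$. With (6), this yields
$$\frac{[p_k^-]_{D_k^-}}{\|g_k\|^2}\le\frac{m_k}{s_{k-1}^2}e_{k-1}^-+\epsilon_k. \tag{9}$$

**Lemma 2.** We have $\sqrt{e_0^-}\le2h^2$. If $e_j^-\le4$ for all $j\le k$, then:

(i) $|r_j-s_j|\le\|r_jq_{j+1}-s_jq_j\|\le2h^2$ for $j\le k$;

(ii) $z_j\le\theta_j\le h$ for $j\le k+1$, and $z_j/\theta_j\le4h$ for $1/h\le j\le k+1$;

(iii) $\sqrt{e_{k+1}^-}\le\sqrt{e_k^-}+8h^2$.

In particular $g_{k+1}\ne0$ and $s_{k+1}>0$, so the definitions can be continued.

*Proof.* The bound on $e_0^-$ follows from (8), and (i) follows from $D_j^-\preceq h^4I$. If $\theta_j\le h$, then $s_j-4h^2\le r_j^2/s_j\le s_j+5h^2$. Hence
$$\theta_{j+1}\le h^4+\theta_j(1-\theta_j+5h^2)\le h,\qquad\frac{\theta_{j+1}}{z_{j+1}}\ge1+(1-2h)\frac{\theta_j}{z_j}.$$
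The second estimate uses $z_j/z_{j+1}\ge\alpha_j/\alpha_{j+1}$. Induction gives (ii). Finally, (8) and (9) give $\sqrt{e_{k+1}^-}\le(r_k/s_k)\sqrt{e_k^-}+2h^2$, which implies (iii). ∎

It suffices to prove that $e_k^-\le2$ for all $k$. Indeed, Lemma 2 then gives the first part of (5). Also $m_l=s_{l-1}(\theta_l-z_l)/\theta_{l-1}$, so
$$(1-\vartheta)^{k-j}\frac{\alpha_k\|g_k\|^2}{\alpha_j\|g_j\|^2}=\prod_{l=j+1}^km_l=\frac{s_j\theta_k}{\theta_js_k}\prod_{l=j+1}^k(1-\theta_l)\Big(1-\frac{z_l}{\theta_l}\Big).$$
The prefactor is at most $1/(\alpha_j\nu)$. Each factor in the last product is at most $(1-\sqrt{z_l})^2$, and $z_l\ge\alpha_l\nu$. This is the second part of (5).

Suppose, for a contradiction, that $K$ is the first index with $e_K^->2$. Let $k_0=\lceil1/h\rceil$ and $J=\{k_0,\dots,K\}$. By Lemma 2, we have $e_K^-\le4$, $K>k_0+10$ and $e_{k_0}^-=\mathcal O(h^2)$.

### A.2 An energy inequality

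For $k\in J$, define
$$\tau_k=\frac{\theta_{k+1}}{\theta_k},\quad\delta_k=s_k(\tau_k-1),\quad b_k=m_{k+1}-m_k,\quad\gamma_k=\frac{s_k(z_k-z_{k+1})}{\theta_k}+1-\pi_{k+1},$$
$$\Phi_k=2s_k-e_k^--e_k^+,\qquad H_k=\frac{2\langle w_k^+,(D_k^+)^{-1}(D_k^++2b_kI)^{-1}w_k^+\rangle}{\|g_k\|^2}.$$
Define weights by $\omega_{k_0}=1$ and $\omega_{k+1}=\omega_ks_k^2/m_{k+1}$.

On $J$, Lemma 2 and Assumption 3 show that $s_k,r_k,m_k,m_{k+1},\pi_{k+1},\tau_k$ and $\omega_{k+1}/\omega_k$ are $1+\mathcal O(h)$. The quantities $\delta_k,b_k,\gamma_k$ and $\|q_{k+1}-q_k\|$ are $\mathcal O(h)$. Moreover $\gamma_k\ge0$, and
$$\epsilon_{k+1}\le2h\gamma_k,\qquad H_k=\tfrac12+\mathcal O(h),\qquad\Phi_k=1-e_k^-+\mathcal O(h). \tag{10}$$

Write $\|u\|_\omega^2=\sum_{k\in J}\omega_ku_k^2$ and $\Omega=\omega_{k_0}+\omega_K$. Let $\Delta H_k=H_{k+1}-H_k$ for $k_0\le k<K$, and let $\Delta H_K=0$.

**Lemma 3.** We have
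$$\omega_K\Phi_K\ge\omega_{k_0}\Phi_{k_0}+\tfrac13\|\delta\|_\omega^2+\tfrac13\sum_{k\in J}\omega_k\gamma_k-\|\delta\|_\omega\|\Delta H\|_\omega-Ch\Omega.$$

*Proof.* Let $k_0<k\le K$. Expand $e_k^-+e_k^+$ using (8). Since $p_k^+-p_k^-=-2m_kg_k/s_{k-1}$ and $D_k^++D_k^-=2(s_k+m_k/s_{k-1})I$, we get
$$\Phi_k=\frac{2m_k}{s_{k-1}}-\frac{[p_k^-]_{D_k^-}+[p_k^+]_{D_k^+}}{\|g_k\|^2}.$$
Next, $D_k^+\succeq D_{k-1}^++2b_{k-1}I$. The resolvent identity gives
$$\frac{[p_k^+]_{D_k^+}}{\|g_k\|^2}\le\frac{m_k}{s_{k-1}^2}\,\pi_k\big(e_{k-1}^+-b_{k-1}H_{k-1}\big)+C\epsilon_k,$$
and the expression in parentheses is at least $\frac12$. Combining these with (9) and shifting the index, we obtain for $k_0\le k<K$
$$\omega_{k+1}\Phi_{k+1}-\omega_k\Phi_k\ge\omega_k\big(H_kb_k+\tfrac12(1-\pi_{k+1})-C\epsilon_{k+1}\big). \tag{11}$$

The term $b_k$ has no sign, but it contains a square. By (7),
$$m_{k+1}=\delta_k+\frac{s_km_k}{s_{k-1}\tau_{k-1}}+\frac{s_k(z_k-z_{k+1})}{\theta_k}.$$
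Subtract $m_k$, and use $s_k-s_{k-1}\tau_{k-1}=1-\tau_{k-1}$ and $\delta_j/\tau_j=\delta_j-\delta_j^2/(s_j\tau_j)$. For $k>k_0$ this gives the exact identity
$$\omega_kb_k=\omega_k\delta_k-\omega_{k-1}\delta_{k-1}+\frac{\omega_{k-1}\delta_{k-1}^2}{s_{k-1}\tau_{k-1}}+\omega_k\frac{s_k(z_k-z_{k+1})}{\theta_k}. \tag{12}$$

Insert (12) into (11) and sum over $k$. Summation by parts turns the first two terms into $-\sum\omega_k\delta_k\Delta H_k$. All terms left at the two ends of $J$ are $\mathcal O(h\Omega)$. Now apply (10) and the Cauchy–Schwarz inequality. ∎

### A.3 Control of the cross term

Define on $J$ the remainder
$$R_k=h|\delta_k|+\gamma_k+h\,\mathbf 1_{\{k_0,K\}}(k).$$
Extend $\delta$, $b$ and $R$ by zero to $\mathbb Z$, and put $\mathsf Mu(k)=\sum_j(1+|k-j|)^{-5}|u_j|$. Then
$$\mathsf M\mathsf Mu\le C\,\mathsf Mu,\qquad\mathsf Mu(j)\le(1+|k-j|)^5\,\mathsf Mu(k).$$

The weights may vary exponentially. The next lemma shows that shifts nevertheless cost only a polynomial factor.

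**Lemma 4.** If $u$ is supported on $J$ and $u_k=\mathcal O(h)$, then
$$\|u_{\cdot-j}\|_\omega\le2\|u\|_\omega+C|j|^3\|R\|_\omega\qquad(j\in\mathbb Z).$$
Consequently $\|\mathsf Mu\|_\omega\le C(\|u\|_\omega+\|R\|_\omega)$.

*Proof.* Let $a_k=\log(\omega_{k+1}/\omega_k)=\mathcal O(h)$. By (12) and $s_k-s_{k-1}=-\theta_{k-1}\delta_{k-1}/s_{k-1}$,
$$|a_k-a_{k-1}|\le C(|\delta_k|+|\delta_{k-1}|+R_k)\qquad(k_0<k\le K).$$
Summation by parts gives
$$\tfrac12\|a^2\|_\omega^2\le\sum_{k\in J}a_k^3(\omega_{k+1}-\omega_k)\le Ch^3\Omega+C\|a^2\|_\omega(\|\delta\|_\omega+\|R\|_\omega).$$
Therefore $h\|a^2\|_\omega\le C\|R\|_\omega$.

Now consider indices with $k,k-j\in J$. Those with $\omega_k\le4\omega_{k-j}$ contribute at most $4\|u\|_\omega^2$ to $\|u_{\cdot-j}\|_\omega^2$. For any other $k$, walk from $k$ toward $k-j$ until the weight first drops below $\omega_k/4$. Every weight visited is at least $\omega_k/8$, and some step has $|a_l|\ge1/|j|$. Thus $\omega_k\le8j^4\omega_la_l^4$ for some $l\in J$ with $|l-k|\le|j|$. These indices contribute at most $Ch^2|j|^5\|a^2\|_\omega^2$. ∎

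**Lemma 5.** We have $\|\Delta H\|_\omega\le\frac18\|\delta\|_\omega+C\|R\|_\omega$.

*Proof.* Work in an orthonormal eigenbasis of $A$, with vector of eigenvalues $\lambda$. Products of vectors are taken coordinatewise. Write $\approx$ for equality up to $\mathcal O(\mathsf MR(k))$, measured for vectors in the $\ell^1$ norm over coordinates. By (12),
$$b_k\approx\delta_k-\delta_{k-1},\qquad hb_k\approx0. \tag{13}$$

*Step 1: an equation for the squared coordinates.* Put
$$S_k=q_k^2,\quad T_k=\sqrt{m_{k+1}}\,q_kq_{k+1},\quad U_k=S_{k+1}-S_k,\quad V_k=T_k-T_{k-1},\quad c_k=1+m_k-\alpha_k\lambda.$$
The coordinates of $S_k$ sum to one, and those of $U_k$ sum to zero. The vectors $U_k$ and $V_k$ are $\mathcal O(h)$ in $\ell^1$, and $c_{k+1}-c_k=b_k+\mathcal O(\gamma_k)$ in every coordinate.

For $k\in J$ at distance more than 3 from the ends of $J$, (4) reads
$$\sqrt{m_{k+1}}\,q_{k+1}+\sqrt{m_k}\,q_{k-1}=c_kq_k+\mathcal O(\gamma_{k-1}+\gamma_k)$$
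in the Euclidean norm. Multiplying by $q_k$ and taking a difference in $k$ gives
$$V_{k+1}+V_k\approx c_kU_k+b_kS_{k+1}. \tag{14}$$
Multiplying instead by $\sqrt{m_{k+1}}q_{k+1}-\sqrt{m_k}q_{k-1}$ gives
$$c_kV_k\approx m_k(U_k+U_{k-1})+b_kS_{k+1}. \tag{15}$$

Let $(\mathcal Lu)_k=2u_k-u_{k-1}-u_{k+1}$ and $\ell_k=4-c_k^2/m_k$. Every coordinate of $\ell_k$ is $\mathcal O(h^2)$. Multiply (14) by $c_k$ and eliminate $V_k$ and $V_{k+1}$ by (15). With (13), we obtain
$$\ell_kU_k-(\mathcal LU)_k\approx(b_k-b_{k+1})S_{k+1}\approx(\mathcal L\delta)_kS_{k+1}. \tag{16}$$
Extend $U$ by zero outside $J$, and extend $\ell$ and $S$ by their end values. Then (16) holds on all of $\mathbb Z$, because every term is $\mathcal O(h)$ near the ends of $J$.

*Step 2: a filter identity.* We claim that, for $\phi\in C^{10}([-1,4])$ with $\phi(0)=0$,
$$\sum_i\phi(\ell_k^i)U_k^i=(\phi(\mathcal L)\delta)_k+\mathcal O\big(\|\phi\|_{C^{10}}\mathsf MR(k)\big). \tag{17}$$
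Here $\phi(\mathcal L)$ is the convolution with Fourier symbol $\phi(2-2\cos\zeta)$.

Let $\psi(y,y')=(\phi(y)-\phi(y'))/(y-y')$. The kernels of $\psi(y,\mathcal L)$ and $\partial_y\psi(y,\mathcal L)$ are bounded by $C\|\phi\|_{C^{10}}(1+|j|)^{-8}$.

Fix $k$, and replace $\ell_j$ by $\ell_k$ in equation (16) at every index $j$. Since $\|U_j\|_1=\mathcal O(h)$ and $\ell_{l+1}-\ell_l=\mathcal O(|b_l|+R_l)$, the total error at index $j$ is at most $C(1+|k-j|)^6\mathsf MR(k)$. Apply $\psi(\ell_k^i,\mathcal L)$ in coordinate $i$, evaluate at $k$, and sum over $i$.

The left side becomes $\sum_i\phi(\ell_k^i)U_k^i$, because $\sum_iU^i=0$. On the right, replacing $\ell_k^i$ by $0$ costs $\mathcal O(h^2\|\phi\|_{C^{10}}\mathsf M\delta(k))$. Finally, $\sum_iS^i=1$ and $\psi(0,\mathcal L)\mathcal L=\phi(\mathcal L)$. This proves (17).

The same factorization and (13) give, for any $\phi\in C^{10}([-1,4])$,
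$$\Big|\sum_i\phi(\ell_k^i)U_k^i\Big|\le C\|\phi\|_{C^{10}}\big(\mathsf Mb(k)+\mathsf MR(k)\big). \tag{18}$$

*Step 3: $\Delta H$ is controlled by $b$.* We have $w_k^+/\|g_k\|=r_kq_{k+1}+s_kq_k$. So $H_k$ is a sum over $i$ of linear combinations of $S_{k+1}^i$, $S_k^i$ and $T_k^i$. The coefficients are fixed smooth functions of
$$(\alpha_k\lambda_i,\ m_k,\ m_{k+1},\ \pi_{k+1},\ s_k,\ z_k)$$
near $(0,1,1,1,1,0)$. From $k$ to $k+1$, these arguments change by $\mathcal O(\mathsf Mb(k)+\mathsf MR(k))$.

Eliminate $V_{k+1}$ by (15). Up to the same error, $\Delta H_k$ is then a sum of two expressions $\sum_iF(\alpha_l\lambda_i)U_l^i$, with $l=k$ and $l=k+1$. Each $F$ has uniformly bounded derivatives on a fixed neighborhood of $0$. Since
$$\alpha_l\lambda_i=1+m_l-\sqrt{m_l(4-\ell_l^i)},$$
we can apply (18) after multiplying by a fixed cutoff. Near the ends of $J$ we simply use $\Delta H_k=\mathcal O(h)$. Lemma 4 now gives
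$$\|\Delta H\|_\omega\le C(\|b\|_\omega+\|R\|_\omega). \tag{19}$$

*Step 4: $b$ is small relative to $\delta$.* Let $\chi$ be a smooth cutoff, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Fix a large $N$ and take $\phi(y)=1-\chi(N^2y)$ in (17). The left side vanishes when $h$ is small in terms of $N$. Hence $\delta=\chi(N^2\mathcal L)\delta+\mathcal O_N(\mathsf MR)$, and by (13),
$$b=\mathsf k_N*\delta+\mathcal O_N(\mathsf MR),$$
where $\mathsf k_N$ has symbol $(1-e^{-\mathrm i\zeta})\chi(N^2(2-2\cos\zeta))$.

This symbol is supported in $|\zeta|\le C/N$, has size $\mathcal O(1/N)$, and has second derivative $\mathcal O(N)$. Thus $|\mathsf k_N(j)|\le C\min\{N^{-2},j^{-2}\}$, and $\|\mathsf k_N\|_1\le C/N$. For fixed $N$, the kernel also decays faster than any power. Lemma 4 gives
$$\|b\|_\omega\le(C/N)\|\delta\|_\omega+C_N\|R\|_\omega.$$
Insert this into (19), and fix $N$ as a sufficiently large absolute constant. ∎

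### A.4 Proof of Theorem 3

Since $\gamma_k=\mathcal O(h)$,
$$\|R\|_\omega^2\le C\Big(h^2\|\delta\|_\omega^2+h\sum_{k\in J}\omega_k\gamma_k+h^2\Omega\Big).$$
Lemma 5 gives $\|\delta\|_\omega\|\Delta H\|_\omega\le\frac14\|\delta\|_\omega^2+C\|R\|_\omega^2$. For small $h$, Lemma 3 therefore implies
$$\omega_K(\Phi_K+Ch)\ge\omega_{k_0}(\Phi_{k_0}-Ch).$$
By (10), the right side is positive and the left side is negative. Hence no such $K$ exists, and (5) follows. ∎

## B Proof of Theorem 1

In this appendix, $C$ is an absolute constant. We decrease $c_0$ so that $\Lambda_k\ge1/c_0$ dominates each such constant. The constant $C'$ may depend on the problem, on $\nu$ and on the steps, but not on $W$, the iteration index or the starting point. Shrinking the neighborhood makes $\|g_0\|$ as small as we wish.

Put $\chi_k=\sum_{j\le k}2^{j-k}\Lambda_j^9\varsigma_j$ in cases (a) and (b), so that $\sum_k\chi_k\le2$. Put $\chi_k=\vartheta$ in case (c). In all cases,
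$$\varsigma_k\le\chi_k\Lambda_k^{-9},\quad\chi_k\le\min\{1,2\chi_{k+1}\},\quad\Lambda_k\le\Lambda_{k+1}\le2\Lambda_k,\quad\varrho_k\le1-\tfrac12\sqrt{\alpha_k\nu}.$$

Write $x_k=x_{1,k}$, $\eta_k=\eta_{1,k}$ and $N_k=\max_i\|\eta_{i,k}\|$. Let $X_k$, $Y_k$ and $E_k$ be the oscillations of $\mathbf x_k$, $\mathbf y_k$ and $\boldsymbol\eta_k$.

We prove by induction on $K$ that the iterates up to $K$ stay near $x^*$, that (5) holds for $g_0,\dots,g_K$, and that
$$Y_k\le\chi_k\Lambda_k^{-6}\|g_k\|,\qquad X_k\le\alpha_k\chi_k\Lambda_k^{-4}\|g_k\|\qquad(k\le K). \tag{20}$$
The case $K=0$ follows from (2). Assume the claim for $K$, and let $k\le K$. Momentum terms are absent when $k=0$.

*Step 1: search directions.* The tracking identity gives
$$\|y_{i,k}-g_k\|\le Y_k+L_gX_k\le2\chi_k\Lambda_k^{-3}\|g_k\|.$$
In particular $y_{i,k}\ne0$. With $\beta_k=(1-\vartheta)\|g_k\|^2/\|g_{k-1}\|^2\le4$, it follows that
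$$|\beta_{i,k}/\beta_k-1|\le C\chi_k\Lambda_k^{-3},\qquad|\beta_{i,k}-\beta_{j,k}|\le C\chi_k\Lambda_k^{-6}. \tag{21}$$
By Lemma 1, $N_k\le2\|g_k\|+(1+\chi_k)\beta_kN_{k-1}$. Any product of consecutive factors $(1+\chi_l)(1-\vartheta)$ is at most $e^2$. So (5) and a geometric sum give
$$N_k\le C\|g_k\|^2\sum_{j\le k}\|g_j\|^{-1}\le C\Lambda_k\|g_k\|. \tag{22}$$

Every agent therefore moves by at most $2(2X_k+\alpha_kN_k)\le C\alpha_k\Lambda_k\|g_k\|$ in step $k$. Define
$$d_k=C'\|g_0\|\sum_{j\ge k}\Lambda_j^{3/2}\varrho_1\cdots\varrho_j,\qquad d_{-1}=d_0.$$
Since $\alpha_j\ge\alpha_0/(j+1)$, we have $\Lambda_k\le(k+1)\Lambda_0$ and $d_k\le C'\|g_0\|e^{-\sqrt k/C'}$. For constant steps the decay is geometric. Thus all iterates up to $K+1$ stay near $x^*$.

Lemma 1, (21), (22) and the Lipschitz continuity of the tangent projection also give
$$E_k\le C\chi_k\Lambda_k^{-5}\|g_k\|+C'X_k\Lambda_k\|g_k\|\le C\chi_k\Lambda_k^{-5}\|g_k\|. \tag{23}$$
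The last step uses that $\Lambda_k^2\|g_k\|\le C'\|g_0\|$ is small.

*Step 2: reduction to Theorem 3.* Let $x^\sharp$ be a point of $\mathcal S$ nearest to $x_K$. By the error bound and Step 1, we may fix the constant in $d_k$ so that $x_k$, $x_{k+1}$ and the point projected to obtain $x_{k+1}$ lie within $d_k/2$ of $x^\sharp$.

The map $G=\operatorname{grad}f\circ\mathcal P_{\mathcal M}$ is $C^1$ in an ambient ball around $x^*$. Let $\varpi(s)\ge s$ be a modulus of continuity of $DG$. It can be taken Dini in case (a) and Hölder in case (b).

Because $G(x^\sharp)=0$, the operator $\mathcal H=DG(x^\sharp)$ is the Riemannian Hessian extended by zero on the normal space. Let $\Pi$ be the orthogonal projection onto its kernel, and set $A=\mathcal H+\mu\Pi$. Then $A$ is symmetric with spectrum in $[\mu,L]$.

Taylor expansion of $G$ gives
$$\|g_{k+1}-g_k-\alpha_k\mathcal H\eta_k\|\le2LX_k+C\alpha_k\Lambda_k\varpi(d_k)\|g_k\|.$$
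Step 4 of the algorithm, with (21)–(23), gives
$$\|\eta_k+g_k-\beta_k\eta_{k-1}\|\le\big(C\chi_k\Lambda_k^{-2}+C'\Lambda_kd_{k-1}\big)\|g_k\|.$$
Here the second term accounts for the change of tangent space.

Finally, let $x'\in\mathcal S$ be nearest to $x_k$. Then $g_k=G(x_k)-G(x')$ differs from $\mathcal H(x_k-x')$ by at most $\varpi(d_k)\|x_k-x'\|$. The error bound gives $\|\Pi g_k\|\le C'\varpi(d_k)\|g_k\|$.

These three estimates show that (4) holds for $k\le K$, with relative error at most $C\chi_k\Lambda_k^{-2}+C'\alpha_k\Lambda_k\varpi(d_{k-1})$. We may therefore take
$$\epsilon_k/\alpha_k=\tfrac18(\mu-\nu)\chi_k+C'\Lambda_k\varpi(d_{k-1}).$$
In cases (a) and (b), the second term is summable by the Dini and Hölder conditions respectively. Its sum tends to zero with $\|g_0\|$, by dominated convergence. In case (c), its supremum tends to zero.

So one of the hypotheses of Theorem 3 holds in a neighborhood that does not depend on $K$. Continue the recurrence with $\xi_k=0$ for $k>K$. Theorem 3 then gives (5) for $g_0,\dots,g_{K+1}$.

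*Step 3: consensus errors.* By Lemma 1 and (23),
$$X_{K+1}\le2(\varsigma_KX_K+\alpha_KE_K)\le C\alpha_K\chi_K\Lambda_K^{-5}\|g_K\|,$$
$$Y_{K+1}\le\varsigma_K\big(Y_K+CL_g\alpha_K\Lambda_K\|g_K\|\big)\le C\chi_K\Lambda_K^{-7}\|g_K\|.$$
Replacing $K$ by $K+1$ on the right costs only an absolute factor, which the spare power of $\Lambda_{K+1}$ absorbs. This proves (20) for $K+1$ and closes the induction.

The bounds (3) follow from (5) and (20). The step lengths are summable, and $X_k$ and $g_k$ tend to zero. Hence all agents converge to the same critical point. ∎

## C Proof of Theorem 2

Crowder & Wolfe (1972) showed that a wrong initial direction can make exact conjugate gradients converge only linearly. We start from the correct direction and use small errors to steer the method onto a slow spiral. Identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 6.** Let $0<\alpha\le1/8$ and $\varrho<1$. There are $c,v_*>0$ and $\bar\varrho<1$ with the following property. For $\epsilon_k,\tau_k\in[0,c]$ and $x_0\ne0$, let $\beta_0=0$ and
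$$x_{k+1}=x_k-\alpha e^{-\mathrm i\epsilon_k}x_k+\beta_k(x_k-x_{k-1}),\qquad\beta_k=\frac{(1+\tau_k^2)|x_k|^2}{(1+\tau_{k-1}^2)|x_{k-1}|^2}. \tag{24}$$
Put $V_k=\sum_{j\le k}\alpha\sin\epsilon_j/(1+\tau_j^2)$. As long as $V_k\le v_*$, we have $\frac12\le|x_{k+1}/x_k|\le\bar\varrho$. If $V_k$ reaches $v_*$ exactly and $\epsilon_k=\tau_k=0$ afterwards, then $\lim_k|x_{k+1}/x_k|>\varrho$.

*Proof.* Choose $\alpha/2<u_-<u_*<\alpha$ with $1-2u_*+\alpha>\varrho^2$. Put $v_*^2=\alpha-u_*^2$ and $\bar\varrho^2=1-2u_-+\alpha$.

Write $x_{k+1}/x_k=1-u_k+\mathrm iv_k$. Then (24) gives $v_k=(1+\tau_k^2)V_k$, $u_0=\alpha\cos\epsilon_0$, and
$$u_k=\alpha\cos\epsilon_k+\frac{1+\tau_k^2}{1+\tau_{k-1}^2}\big(u_{k-1}-u_{k-1}^2-v_{k-1}^2\big).$$
The right side equals $u_{k-1}-u_{k-1}^2+\alpha-V_{k-1}^2+\mathcal O(c^2)$. Since $u-u^2$ increases on $[0,\frac12]$, the sequence $u_k$ stays in $[u_-,\frac12]$ when $c$ is small. This gives both bounds on the ratio.

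Once the errors stop, $u_k=u_{k-1}-u_{k-1}^2+u_*^2$, which converges to $u_*$. Hence $|x_{k+1}/x_k|^2\to1-2u_*+\alpha$. ∎

We build the functions in stages $N=2,3,\dots$. Stage $N$ uses Lemma 6 with $\varrho=1-1/N$ and a starting point with $0<|x_0|\le1$. Below we prescribe $\epsilon_k$ and $\tau_k$ in terms of a small constant $c'>0$ that depends on the stage. The rule would give $\sum_k\epsilon_k=\infty$ if it were never stopped. We shorten the last $\epsilon_k$ so that $V_k$ equals $v_*$, and we set both sequences to zero afterwards.

By Lemma 6, there is a later index $K$ with
$$|x_K|\ge N(1-1/N)^K|x_0|. \tag{25}$$
The discs $\mathcal B_k$ with center $x_k$ and radius $(1-\bar\varrho)|x_k|/4$, for $k\le K$, are disjoint. Let $\chi_k$ be a rescaled copy of a fixed smooth cutoff, supported in $\mathcal B_k$ and equal to one on the disc of half the radius.

Start the next stage at modulus at most $|x_K|/4$, so that all discs of all stages are disjoint. Once these trajectories are realized by Algorithm 1, (25) rules out local linearity.

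*Proof of (b).* Take $\tau_k=0$ and $\epsilon_k=c'\varpi(|x_k|)$. Since $|x_k|\ge2^{-k}|x_0|$ and $\varpi$ is not Dini, this rule has a divergent sum. Set
$$\phi_k(x)=\big\langle(e^{-\mathrm i\epsilon_k}-1)x_k,\ x-x_k\big\rangle\,\chi_k(x).$$
For small $c'$, we have $\|\nabla^2\phi_k\|_{\rm op}\le\frac12\min\{1,\varpi(|x_k|)\}$. By concavity of $\varpi$, we also have
$$\|\nabla^2\phi_k(x)-\nabla^2\phi_k(x')\|\le\tfrac12\varpi(|x_k|)\min\Big\{1,\frac{|x-x'|}{|x_k|}\Big\}\le\tfrac12\varpi(|x-x'|).$$

Let $f$ be $\frac12|x|^2$ plus the sum of all $\phi_k$ over all stages. The supports are disjoint and accumulate only at $0$. So $f$ is $C^2$, and its Hessian has modulus $\varpi$ and spectrum in $[\frac12,\frac32]$. Since $\nabla f(x_k)=e^{-\mathrm i\epsilon_k}x_k$, Algorithm 1 follows (24) up to index $K$.

*Proof of (a).* Let $s_k=\sigma_2^{t_k}\le\frac14$. We arrange that the two agents hold $x_k\pm\tilde x_k$, $y_k\pm\tilde y_k$ and $\eta_k\pm\tilde\eta_k$, where
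$$y_k=e^{-\mathrm i\epsilon_k}x_k,\qquad\tilde y_k=\mathrm i\tau_ky_k.$$
Both agents then compute the coefficient $\beta_k$ of (24). The means follow (24), and the differences satisfy $\tilde x_0=\tilde\eta_0=0$ and
$$\tilde\eta_k=-\tilde y_k+\beta_ks_{k-1}\tilde\eta_{k-1},\qquad\tilde x_{k+1}=s_k\tilde x_k+\alpha\tilde\eta_k. \tag{26}$$

Choose $\tau_0=0$, $\tau_k=c's_{k-1}$ and $\epsilon_k=c'|\tilde x_k|/|x_k|$. Since $s_k\le\frac14$ and $|x_{k+1}|\ge\frac12|x_k|$, induction in (26) gives $|\tilde x_k|\le Cc'|x_k|$. Conversely, (26) implies
$$\alpha\tau_k|x_k|\le C(|\tilde x_{k-1}|+|\tilde x_k|+|\tilde x_{k+1}|).$$
So $\sum_ks_k=\infty$ forces the rule for $\epsilon_k$ to have a divergent sum, as required.

It remains to produce these tracking variables. Define the finite sum
$$\tilde g_k=\sum_{j\ge k}\big(\tilde y_j-\tilde y_{j+1}/s_j\big),\qquad\text{so that}\qquad|\tilde g_k|\le\frac{2c'|x_k|}{1-\bar\varrho}.$$
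Then $\tilde y_{k+1}=s_k(\tilde y_k+\tilde g_{k+1}-\tilde g_k)$. Hence step 2 of Algorithm 1 returns $y_k\pm\tilde y_k$, provided that the two local gradients are $y_k\pm\tilde g_k$.

Since $|y_k-x_k|\le c'|\tilde x_k|$, there is a symmetric matrix $B_k$, a scaled reflection, with $B_k\tilde x_k=y_k-x_k$ and $\|B_k\|_{\rm op}\le c'$. Let $\phi$ be the sum, over all stages and all $k\le K$, of
$$\Big(\langle\tilde g_k-\tilde x_k,\ x-x_k\rangle+\tfrac12\langle x-x_k,\ B_k(x-x_k)\rangle\Big)\chi_k(x).$$
For small $c'$, the gradient of $\phi$ is $\frac12$-Lipschitz, and $\chi_k=1$ near $x_k\pm\tilde x_k$.

Put $f_1=\frac12|x|^2+\phi$ and $f_2=\frac12|x|^2-\phi$. Then
$$\nabla f_1(x_k+\tilde x_k)=y_k+\tilde g_k,\qquad\nabla f_2(x_k-\tilde x_k)=y_k-\tilde g_k.$$
The run starts with $x_{i,0}=x_0$ and $y_{i,0}=x_0=\nabla f(x_0)$. Moreover $\|g_K\|=|x_K+\tilde x_K|\ge\frac12|x_K|$. By (25), Algorithm 1 is not locally linear. ∎
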